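# Enrollment Design for Private Multisite Trials with Unknown Covariate Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy-aware enrollment criteria for multisite trials take the covariate second moments as public. Site information then adds, and one round of communication suffices. In this paper, we determine what replaces these criteria when the moments are known only within a constant factor. For a $d$-dimensional Gaussian linear effect model, we give an explicit criterion for the minimax error of the target-population average treatment effect (ATE) over all interactive private protocols. It covers arbitrary mixtures of site sizes. It is sharp up to factors $d^{o(1)}$ in risk and enrollment when sites with fewer than $d$ participants have privacy parameters at least $d^{-o(1)}$; larger sites may be much stricter. Site information no longer adds. Sites polynomially smaller than $d$ cannot estimate the ATE consistently until they can nearly estimate the entire regression. A large site and a network of small sites can together have polynomially smaller error than either alone. As a result, the allocation that is optimal with public moments can lose a polynomial factor.

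## 1 Introduction

A multisite trial usually enrolls people who differ from the population in which the treatment will be used. Correcting for this difference requires the covariate distribution of the participants. That distribution describes the same patients whose outcomes the sites are protecting.

Anonymous (2026) studies enrollment under site-specific zero-concentrated differential privacy (zCDP), with covariate second moments given as public inputs. A site with $N_s$ participants and privacy parameter $\rho_s\le1$ contributes information of order $\min\{N_s,\rho_sN_s^2\}$, and the contributions add. The estimator uses the moments exactly. That paper leaves open the case in which they must be learned from protected data.

As an **example**, compare a hundred clinics of ten participants with one hospital of a thousand, all with $\rho_s=1$ and the same patient population. With public moments, the two designs are equivalent within constants. With unknown moments and a hundred covariates, the hospital can fit the regression internally and release one number. No clinic can do this, so the clinics must adjust for covariates through private messages.

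The comparison raises two difficulties. First, a site can compute nonlinear statistics of its records before adding noise, so its participants cannot be treated as separate locally private users. Second, interaction lets each site aim its computation at directions discovered by the others. This leads to the question:

> *How does the best achievable ATE error depend on the enrollment allocation when the covariate moments are themselves protected?*

Our **contributions** are as follows. (1) We give a minimax criterion for arbitrary allocations, with an explicit gap only for very strict privacy at small sites (Theorem 1). (2) We prove two lower bounds that allow unrestricted local computation, interaction, and reuse of records (Theorems 2 and 3). (3) We construct a matching estimator in which large sites remove the bias left by a collaborative fit. We then derive the minimum efficient site size and an allocation reversal.

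## 2 Related work

**Private estimation across sites.** The closest results are the design criterion of Anonymous (2026) and the van Trees inequality of Cai & Li (2026) for fully interactive protocols. The latter determines the rate for the whole regression vector. For the scalar target considered here, these bounds give only the public-moment rate. Duchi & Ruan (2024) study locally private functionals asymptotically. Asi et al. (2025) and Brown et al. (2026) estimate one parameter with a trusted curator. Unknown covariance is also known to matter for central mean estimation (Gaucher et al., 2026) and for regression with features split between two servers (Auddy et al., 2026). Our subject is how its cost depends on the division of participants among sites.

**Unknown designs and proof techniques.** Without privacy, Verzelen & Gassiat (2018) and Kong & Valiant (2018) show that unknown design covariance makes functional estimation harder when there are fewer records than covariates. Our estimator uses double sample splitting (Newey & Robins, 2018), second-order bias correction (Robins et al., 2008), and Lipschitz extension (Kasiviswanathan et al., 2013). Repeated Gaussian integration by parts along a hidden chain is in the spirit of Bansal & Sinha (2021). Our second lower bound is a many-site relative of Gap-Hamming and correlation estimation (Chakrabarti & Regev, 2012; Hadar et al., 2019). Its projection step is a variational form of the clean-up arguments of Göös et al. (2017) and Girish et al. (2023).

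## 3 Problem setup

**Causal model and target population.** Site $s$ enrolls $N_s$ participants, and all records are independent. Covariates follow $X\sim\mathcal N(0,H)$ in $\mathbb R^d$. Treatment $A\sim\mathrm{Bernoulli}(1/2)$ is assigned independently, and
$$Y=(A-\tfrac12)X^\top\theta+\text{independent centered Gaussian noise}.$$
The target population has a known covariate mean $w$ with $|w|=1$, so its ATE is $\tau=w^\top\theta$.

The signed outcome $D=2(2A-1)Y$ satisfies $\mathbb E[D\mid X]=X^\top\theta$. The vector $Z=(X,D)\sim\mathcal N(0,\Sigma)$ is independent of $A$. The investigator knows only that
$$\Sigma\in\mathcal C=\{\Sigma: I/2\preceq\Sigma\preceq2I\}.$$
Thus $H$ is known within a factor of two, and $|\theta|\le2$.

**Privacy and protocols.** The sites and a coordinator exchange any finite number of public messages. They speak in a fixed order, with null messages allowed. Each message depends on the history and on the speaker's own data and independent coins. The coordinator has no data.

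The transcript $G$ must be $\rho_s$-zCDP for each site $s$ (Bun & Steinke, 2016). That is, when one record at $s$ is replaced and all other records are fixed, the two laws of $G$ have Rényi divergence at most $\beta\rho_s$ at every order $\beta>1$. Define
$$R_N=\inf_{\text{protocols}}\ \inf_{\widehat\tau}\ \sup_{\Sigma\in\mathcal C}\mathbb E\{\widehat\tau(G)-\tau\}^2 .$$

**Standing conditions.** Fix $\varepsilon\in(0,1/4)$. We assume $\sum_sN_s\le d^{1/\varepsilon}$, $d^{-1/\varepsilon}\le\rho_s\le1$, and that $d$ is sufficiently large. Constants may depend on $\varepsilon$. We write $x\lessapprox y$ if $x\le C_\delta d^\delta y$ for every $\delta>0$.

## 4 Statistical characterization

### 4.1 Scalar and vector information

For integer or continuous allocations, define
$$\alpha_s=\min\{N_s,\rho_sN_s^2\},\qquad \mu_s=\min\{N_s,\rho_sN_s^2/d\},\qquad \alpha=\sum_s\alpha_s,\qquad\mu=\sum_s\mu_s .$$
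Here $\alpha$ is the effective sample size for one scalar mean, and $\mu$ is the effective sample size per coordinate for a vector mean. The entire regression becomes estimable around $\mu=d$.

If $H$ is public, the minimax ATE risk is $1/(1+\alpha)$ up to logarithms (Appendices C.3 and D.2). This is the order of the criterion of Anonymous (2026). For unknown $H$, we replace it by
$$\Phi(N)=\begin{cases}\dfrac1{1+\sum_{s:N_s\ge d}\alpha_s},&\mu<d,\\[3ex] \dfrac1\alpha+\dfrac{d}{\mu^2+\sum_{s:N_s\ge d}\alpha_s\min\{\mu,N_s\}},&\mu\ge d.\end{cases}\tag{1}$$
In the first branch, only sites that can fit the regression alone contribute. In the second, all sites contribute, and the value of a large site depends on the rest of the network through $\mu$.

### 4.2 Minimax target-ATE risk

Let $\gamma$ be the maximum of $1$ and the numbers $\min\{N_s,1/\rho_s\}$ over sites with $N_s<d$.

**Theorem 1 (Minimax characterization).** *For every integer allocation,*
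$$c\,\gamma^{-1}d^{-\varepsilon}\,\Phi(d^{\varepsilon}N)\ \le\ R_N\ \le\ C\,\Phi(d^{-\varepsilon}N).$$
*The upper bound uses $O(\log d)$ rounds. The factor $\gamma^{-1}$ can be omitted if $\mu\ge\gamma d$.*

The factor $\gamma$ is bounded if privacy parameters at sites with fewer than $d$ participants are bounded below. It does not involve the larger sites. The lower bound combines the next two results, which place no condition on $\gamma$.

**Theorem 2 (Small sites below the threshold).** *Let $m_0$ and $m_1$ be the sums of $\rho_sN_s^2$ over sites with $N_s<d^{1-\varepsilon}$ and $N_s\ge d^{1-\varepsilon}$, respectively. If $m_0\le d^{2-\varepsilon}$ and $m_1\le d^{1-\varepsilon}$, then*
$$R_N\ge \frac{c}{1+d^{\varepsilon/2}m_1}.$$

A network of small sites can therefore have constant risk even though its pooled sample is polynomially larger than $d$. The proof, in Appendix B, places the sign of the ATE at the end of a long chain of hidden covariate directions. Following one link loses a polynomial factor, whether this is done within a site or by communication.

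**Theorem 3 (Second-order error).** *With $\bar\mu=\max\{\mu,d\}$, every allocation satisfies*
$$R_N\gtrapprox\frac{d}{\bar\mu^2+\sum_s\alpha_s\min\{\bar\mu,N_s\}}\qquad\text{and}\qquad R_N\ge\frac c{1+\alpha}.$$

Here the ATE is essentially an inner product of two weakly observed vectors. Appendix C perturbs one vector along a part of the other that no site can predict well.

## 5 Design and estimation

### 5.1 Choosing the allocation

**Corollary 1 (Minimum efficient site size).** *Fix a common privacy parameter. Divide $d^x$ participants into sites of size $d^y$, and put $y'=\min\{y,1\}$. If $x+y'<2$, then $R_N$ is bounded away from zero. If $x+y'>2$, then*
$$R_N=d^{-\min\{x,\ 2(x+y')-3\}+o(1)}.$$

The risk exponent jumps from $0$ to $-1$ at the threshold. Above it, the public-moment exponent is attained exactly when $x+2y'\ge3$. For total enrollment $N_{\rm tot}$, the required site size is thus about $d^{3/2}/\sqrt{N_{\rm tot}}$.

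**Corollary 2 (Complementary sites and allocation reversal).** *Let the budget be $B=d^{5/2}$. Suppose $B$ clinics can each enroll one participant at unit cost with $\rho_s=1$. One hospital charges $\sqrt d$ per participant and has $\rho_s=d^{-2}$. The public-moment criterion spends the whole budget on clinics.*

*With unknown moments, spending everything on clinics or everything on the hospital gives risk $d^{-2+o(1)}$. Dividing the budget equally gives risk $d^{-5/2+o(1)}$.*

Although (1) is not additive, its optimization reduces to separable problems.

**Proposition 1 (Reduction to knapsack problems).** *Consider the allocations satisfying a budget $B$ and site capacities. Choose one maximizing $\alpha$, one maximizing $\mu$ with value $\mu^\star$, and one maximizing*
$$\sum_{s:N_s\ge d}\alpha_s\min\{\max(\mu^\star,d),N_s\}.$$
*Their coordinatewise maximum costs at most $3B$, and its criterion is at most three times the minimum at budget $B$.*

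Appendix E proves Theorem 1 and these consequences.

### 5.2 Private estimation after allocation

In the first branch of (1), each large site releases its own least-squares estimate of $\tau$. In the second branch, the protocol has three stages, using disjoint records.

1. All sites run private gradient descent twice, obtaining independent estimates $\widehat\theta$ of $\theta$ and $\widehat u$ of $H^{-1}w$.
2. All sites release averages of $(\widehat u^\top X)(D-X^\top\widehat\theta)$. Adding their weighted mean to $w^\top\widehat\theta$ estimates $\tau-\Delta$, where
$$\Delta=(w-H\widehat u)^\top(\theta-\widehat\theta).\tag{2}$$
3. Large sites estimate $\Delta$ internally and release the result. This correction is used when it improves the risk bound.

The first stage makes both factors of $\Delta$ small. This reduces the sensitivity of the third stage, which explains Corollary 2. Appendix D gives the releases and their risks.

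## 6 Conclusion

With unknown covariate moments, the value of a participant depends on the size of the enrolling site and on the rest of the network. Criterion (1) describes this dependence. It identifies when small sites become useful, how large they must be to attain the public-moment rate, and when to combine sites of different sizes.

**Limitations and future work.** We use Gaussian outcomes and a common well-conditioned covariate law, whereas Anonymous (2026) uses binary outcomes and site-specific laws. The gap $\gamma$ remains open when sites of polynomial size below $d$ have polynomially small privacy parameters, $\mu<\gamma d$, and Theorem 2 does not apply. The large-site releases use Lipschitz extensions, which we do not claim are efficiently computable.

## A Information in a private transcript

**Conventions.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_p$ for the $L^p$ norm, and $S_r$ for the Schatten class. Constants may depend on fixed moment and derivative orders $p,q$. In the lower bounds, we rotate so that $w=e_1$, count treatment assignments among the sites' coins, and restrict estimators to $[-2,2]$.

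The likelihood of a transcript prefix factors as $\prod_sf_s(G,Z_s)$, where $Z_s$ is the dataset of site $s$. The factor $f_s$ changes only when $s$ speaks. Independent datasets therefore remain independent given any prefix, and the conditional law of $Z_s$ changes only when $s$ speaks. Mixtures preserve Rényi bounds, so the channel from $Z_s$ to $G$ remains $\rho_s$-zCDP when the other datasets are drawn independently.

The first lemma is a zCDP form of a max-information bound; compare Rogers et al. (2016).

**Lemma 1 (Posterior density).** *Let $G$ be a $\rho$-zCDP output of $n$ independent records, with $\rho\le1$. Let $f$ be their posterior density relative to their prior, and put $K=\mathbb E[\log f\mid G]$. There is a random variable $\chi\ge0$ such that*
$$\|\chi\|_p\le C_p\rho n,\qquad K\le\mathbb E[\chi\mid G],\qquad \Pr(\log f>\chi+t)\le e^{-t}.$$

*Proof.* Denote the records by $z_1,\dots,z_n$, with laws $P_i$. Put
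$$L_i=\frac{p(G\mid z_{\le i})}{p(G\mid z_{<i})},\qquad \chi_i=\int(L_i-1)^2\,dP_i(z_i),\qquad \chi=\sum_i\chi_i .$$
Then $f=\prod_iL_i$ and $\mathbb E[L_i\mid G,z_{<i}]=1+\chi_i$. Thus $f/\prod_i(1+\chi_i)$ has mean one given $G$. Jensen's and Markov's inequalities give the last two claims.

Fix $z_{\le i}$ and draw $G$ from $p(\cdot\mid z_{<i})$. The two laws defining $L_i$ are mixtures of neighboring laws. Hence $\mathbb EL_i^\beta\le e^{\beta(\beta-1)\rho}$ for $\beta\ge1$ and for $\beta\le0$. Taking $\beta=\pm\rho^{-1/2}$ gives $\mathbb Ee^{|\log L_i|/\sqrt\rho}\le2e^2$. Since $|L_i-1|\le(1+L_i)|\log L_i|$, Hölder's inequality gives $\|L_i-1\|_{2p}\le C_p\sqrt\rho$. Integrating over the records yields $\|\chi_i\|_p\le C_p\rho$. □

Suppose a function $\zeta$ of the records is standard Gaussian under the prior. Let $\bar\zeta$ and $I+T$ be its posterior mean and second moment. Data processing and the Gaussian maximum-entropy property give
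$$|\bar\zeta|^2\le2K,\qquad \sum_i\min\{\lambda_i(T)^2,|\lambda_i(T)|\}\le4\operatorname{Tr}\{T-\log(I+T)\}\le8K.\tag{3}$$

**Martingale inequalities.** We use two published facts, with constants independent of dimension.

- For $1<p,r<\infty$, multiplying the increments of a Hilbert-valued or $S_r$-valued martingale by fixed numbers in $\{0,\pm1\}$ increases its $L^p$ norm by at most a factor $C_{p,r}$. This is the UMD property (Hytönen et al., 2016).
- Hilbert spaces and $S_p$, $2\le p<\infty$, have type 2: for independent random signs, $(\mathbb E\|\sum_s\pm x_s\|^p)^{1/p}\le C_p(\sum_s\|x_s\|^2)^{1/2}$ (Tomczak-Jaegermann, 1974).

Let $T_s$ be terminal values of martingales in a common filtration, each starting at zero and moving only when $s$ speaks. Give each site a random sign, and apply these facts and Minkowski's inequality. In Hilbert space or $S_p$, for $p\ge2$, we obtain
$$\Big\|\sum_sT_s\Big\|_p\le C_p\Big(\sum_s\|T_s\|_p^2\Big)^{1/2}.\tag{4}$$

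## B Theorem 2: a hidden chain

Call a site small if $N_s<d^{1-\varepsilon}$, and large otherwise.

### B.1 Derivatives of the transcript law

**Lemma 2 (Contraction of a local statistic).** *Let $U$ be a centered statistic of a site with $n$ records and privacy parameter $\rho$, taking values in dimension at most $d^C$. Suppose*
$$\|\langle v,U\rangle\|_r\le L\sqrt r\,(1+r/n)^q$$
*for all unit $v$ and all $r\ge2$. Then $\|\mathbb E[U\mid G]\|_p\lessapprox L\sqrt{\rho n}$.*

*Proof.* Fix $\delta>0$, and put $r_0=nd^\delta$ and $L'=eL(1+d^\delta)^q$. For fixed $v$, the event $|\langle v,U\rangle|>L'\sqrt{r_0}$ has probability at most $e^{-r_0}$. Setting $\langle v,U\rangle$ to zero on this event gives a $CL'$-sub-Gaussian variable with mean $O(Le^{-r_0/2})$. By the Donsker–Varadhan inequality, its posterior mean exceeds its prior mean by at most $CL'\sqrt K$.

Apply this with $v$ the direction of $\mathbb E[U\mid G]$. Under the joint law, truncation occurs with probability at most $\Pr(\log f>r_0/2)+e^{-r_0/2}$. By Lemma 1, this is smaller than every fixed power of $1/d$. Since $\|U\|_{2p}\le d^{C'}L$ and $\rho\ge d^{-1/\varepsilon}$, the truncated part is negligible by Hölder's inequality. Finally, $\|\sqrt K\|_p\le C_p\sqrt{\rho n}$, and $\delta$ is arbitrary. □

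Let $p_\Sigma$ be the density of all records. Let $\nabla_s$ be the $N_s\times(d+1)$ matrix of partial derivatives in the data of site $s$, and put $W_s=\nabla_s^\top\nabla_s$. Write $\mathcal W_0$ and $\mathcal W_1$ for the sums of $W_s$ over small and large sites, and $\mathcal W=\mathcal W_0+\mathcal W_1$. The Gaussian heat equation is
$$\frac{d}{dt}\,p_{\Sigma+t(xy^\top+yx^\top)}\Big|_{t=0}=x^\top\mathcal Wy\;p_\Sigma.\tag{5}$$

**Lemma 3 (Chains of derivatives).** *Assume $m_0\le d^{2-\varepsilon}$. For unit vectors $x,y$, coordinate projections $\Pi_i$, and $j\in\{0,1\}$, let*
$$\mathcal O=x^\top\mathcal W_0\Pi_1\mathcal W_0\cdots\mathcal W_0\Pi_{q-1}\mathcal W_j\,y .$$
*Uniformly over $\Sigma\in\mathcal C$,*
$$\big\|\mathbb E[\mathcal Op_\Sigma/p_\Sigma\mid G]\big\|_1\lessapprox\begin{cases}d^{(1-\varepsilon/2)q},&j=0,\\ d^{(1-\varepsilon/2)(q-1)}\sqrt{m_1},&j=1.\end{cases}$$

*Proof.* **Expansion.** Expand each of the $q$ operators as a sum over sites. Each term partitions the positions $\{1,\dots,q\}$ into blocks assigned to distinct sites. Split a block $B$ into maximal runs of consecutive positions. Each run gives a matrix operator $W_s\Pi W_s\cdots W_s$. Let $U_{s,B}$ be the tensor product of these operators, applied to $p_\Sigma$ and divided by $p_\Sigma$. It is a centered function of $Z_s$. Put $T_{s,B}=\mathbb E[U_{s,B}\mid G]$.

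By conditional independence, the conditional expectation of a term is a contraction of its tensors $T_{s,B}$. Every summed index joins two different blocks, or joins a block to $x$ or $y$. By repeated Cauchy–Schwarz, this multilinear contraction is bounded by the product of the Frobenius norms.

**One site.** Write $n=N_s$ and $h=|B|$. Represent $Z_s=(2h)^{-1/2}\sum_{i=1}^{2h}Z^{(i)}$ with independent copies $Z^{(i)}$, and put $\xi_i=Z^{(i)}\Sigma^{-1}$. Form $\widetilde U$ by replacing the $i$th occurrence of $\nabla_s$ with $\xi_i$. Integrating by parts once in each copy, against a test function of $Z_s$, shows that
$$U_{s,B}=(2h)^h\,\mathbb E[\widetilde U\mid Z_s].$$

In $\widetilde U$, the runs are independent. A run of length $l$ has the form $\xi^\top M\xi'$, where $M$ is independent of $\xi,\xi'$ and is a product of $l-1$ independent $n\times n$ matrices $\xi_i\Pi\xi_{i+1}^\top$. For $n\le d$, Bernstein's inequality and a net bound the $L^r$ norm of each factor's operator norm by
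$$C\{\sqrt{d(n+r)}+n+r\}\le C\sqrt{nd}\,(1+r/n).$$
Given $M$, the Gaussian bilinear form satisfies
$$\|\langle v,\xi^\top M\xi'\rangle\|_r\le C(\sqrt{nr}+r)\|M\|_{\rm op}|v| .$$
Such bounds multiply over independent tensor factors, by conditioning on all factors but one and applying Minkowski's inequality in $L^{r/2}$.

Bound $\sqrt{nr}+r$ by $2\sqrt{nr}(1+r/n)$ for the first run and by $2\sqrt{nd}(1+r/n)$ for the others. Lemma 2 then applies with $L=C\sqrt n(nd)^{(h-1)/2}$. For small sites it gives
$$\|T_{s,B}\|_p\lessapprox\sqrt{\rho_sN_s^2}\;d^{(1-\varepsilon/2)(|B|-1)}.\tag{6}$$
A large site occurs only with $|B|=1$. In that case (6) holds without the restriction $n\le d$.

**Summing over sites.** Fix a partition. Use inclusion–exclusion to replace the sum over distinct sites by sums in which specified groups of blocks share a site and the groups are otherwise unrestricted. A group with one block contributes $|\sum_sT_{s,B}|$. A group with several blocks contributes at most
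$$\sum_s\prod_B|T_{s,B}|\le\prod_B\Big(\sum_s|T_{s,B}|^2\Big)^{1/2}.$$
By (4) and (6), either kind of factor has $L^p$ norm $\lessapprox d^{(1-\varepsilon/2)|B|}$ for a small-site block, and $\lessapprox\sqrt{m_1}$ for the large-site block. Hölder's inequality finishes the proof. □

### B.2 The prior

Put $k=\lceil4/\varepsilon\rceil$, $d_0=\lfloor(d-1)/k\rfloor$, and $\lambda=1/16$. Choose $k$ disjoint sets of $d_0$ coordinates from $2,\dots,d$, with projections $\Pi_1,\dots,\Pi_k$. Draw independent $u_j,u_j'\sim\mathcal N(0,\Pi_j/d_0)$. For an angle $\phi$, set
$$\Sigma_\phi=I+\lambda(E+E^\top),$$
$$E=e_1u_1^\top+\sum_{j<k}(u_ju_{j+1}^\top+u'_ju_{j+1}'^\top)+(u_k\cos\phi+u'_k\sin\phi)e_{d+1}^\top .$$
Weight the Gaussian law by $\omega=\prod_j\omega_0(|u_j|^2+|u_j'|^2)$. Here $\omega_0$ is a fixed smooth function with values in $[0,1]$, equal to one on $[0,3]$ and zero on $[4,\infty)$. Then $\omega=1$ except with probability $e^{-cd}$, and $\|\Sigma_\phi-I\|_{\rm op}\le1/2$ on its support. Normalizing gives a prior on $\mathcal C$.

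If each pair $(u_j,u_j')$ is orthonormal, then $H$ acts on $e_1,u_1,\dots,u_k$ as the tridiagonal matrix $J$ with diagonal $1$ and off-diagonal $\lambda$. In that case
$$\tau=\tau_\star\cos\phi,\qquad \tau_\star=\lambda(-\lambda)^k/\det J\ne0 .$$
With probability at least $0.99$, orthonormalizing the pairs changes $\Sigma_\phi$ by $O(d^{-1/2})$ in operator norm. Since $\tau$ is Lipschitz in this norm on $\mathcal C$,
$$\Pr\big(|\tau-\tau_\star\cos\phi|\le Cd^{-1/2}\big)\ge0.99.\tag{7}$$

### B.3 The angle is hard to learn

Fix a transcript event, and let $\Psi(\Sigma)$ be its probability. For a differential operator $\mathcal O$, define $\mathcal O\Psi$ by replacing $p_\Sigma$ with $\mathcal Op_\Sigma$ in the integral defining $\Psi$. Lemma 3 bounds $|\mathcal O\Psi|$. Identity (5) also applies to $\mathcal O\Psi$, since constant-coefficient operators commute.

Put $F(\phi)=\mathbb E[\omega\Psi(\Sigma_\phi)]$, and rotate to the independent Gaussian vectors
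$$z_j=u_j\cos\phi+u_j'\sin\phi,\qquad v_j=-u_j\sin\phi+u_j'\cos\phi .$$
Set $v_0=-e_1\sin\phi$ and $v_{k+1}=0$. The interior links of $E$ become $z_jz_{j+1}^\top+v_jv_{j+1}^\top$. The last link involves only $z_k$, and $u_1=z_1\cos\phi-v_1\sin\phi$. By (5),
$$F'(\phi)=\lambda\,\mathbb E[\omega\,(e_{d+1}^\top\mathcal W\Psi)\,v_k].$$
For a constant-coefficient row operator $\mathcal R$ and $1\le j\le k$, Gaussian integration by parts in $v_j$ gives
$$\mathbb E[\omega(\mathcal R\Psi)v_j]=\frac\lambda{d_0}\mathbb E[\omega(\mathcal R\Pi_j\mathcal W\Psi)(v_{j-1}+v_{j+1})]+\frac1{d_0}\mathbb E[(\mathcal R\Psi)\nabla_{v_j}\omega].\tag{8}$$

Starting from $F'$, split the last operator as $\mathcal W_0+\mathcal W_1$. Retain the $\mathcal W_1$ term, and apply (8) to the $\mathcal W_0$ term. Do this $k$ times. The index starts at $k$ and decreases by at most one per step, so $v_0$ cannot appear earlier. After splitting the last operator once more, there are boundedly many terms, of three kinds.

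- Terms containing $\nabla\omega$ are exponentially small.
- A term ending in $\mathcal W_1$ after $i$ steps is $\lessapprox d^{-i}d^{(1-\varepsilon/2)i}\sqrt{m_1}\le\sqrt{m_1}$.
- The remaining terms are $\lessapprox d^{-k}d^{(1-\varepsilon/2)(k+1)}\le d^{-1}$.

Thus $|F'|\le Cd^{\varepsilon/4}(\sqrt{m_1}+d^{-1})$, uniformly over events and angles.

Take $\phi=\pi/2\pm\eta$, where $\eta=c/(1+d^{\varepsilon/4}\sqrt{m_1})$. For small $c$, the two transcript mixtures have total variation distance at most $1/4$. Since $m_1\le d^{1-\varepsilon}$, we have $\eta\sqrt d\to\infty$. By (7), the targets lie on opposite sides of $[-|\tau_\star|\eta/4,|\tau_\star|\eta/4]$, each with probability at least $0.99$. Le Cam's testing argument gives $R_N\ge c\eta^2$. □

## C Theorem 3: a hidden inner product

### C.1 Removing predictable directions

**Lemma 4 (A common unpredictable component).** *Let $b\sim\mathcal N(0,\sigma^2I)$, and let $G$ be any observation. There is a random orthogonal projection $P$, generated from $(G,b)$ with fresh coins, such that $V=(I-P)b$ has the following properties. First,*
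$$\mathbb E|Pb|^2\le8\sigma^2\{I(b;G)+1\}.$$
*Second, for any further variable $O$ conditionally independent of $P$ given $(G,b)$, and any matrix $B=B(G,O)$ with $0\preceq B\preceq\beta I$,*
$$\mathbb EV^\top BV\le8\sigma^2\big[\mathbb E\operatorname{Tr}B+\beta\{I(O;b\mid G)+1\}\big].$$

*Proof.* Take $\sigma=1$. Choose a kernel for $P$ within one of the supremum of
$$\Gamma(P)=\mathbb E\big[|Pb|^2/8-\operatorname{rank}P\big]-I(P;b\mid G).$$
The supremum is finite and at least $\Gamma(0)=0$. For a fixed projection, $\mathbb Ee^{|Pb|^2/4}=2^{\operatorname{rank}P/2}$. The Donsker–Varadhan inequality gives
$$\mathbb E|Pb|^2/4\le I(b;G)+I(P;b\mid G)+\mathbb E\operatorname{rank}P\le I(b;G)+\mathbb E|Pb|^2/8+1 .$$
This proves the first claim.

Let $P'=P'(G,O,P)$ be a projection orthogonal to $P$. Conditional independence implies
$$I(P+P';b\mid G)\le I(P;b\mid G)+I(O;b\mid G).$$
Since $\Gamma(P+P')\le\Gamma(P)+1$, it follows that
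$$\mathbb E|P'b|^2\le8\{\mathbb E\operatorname{rank}P'+I(O;b\mid G)+1\}.$$
Apply this to the spectral projection of $(I-P)B(I-P)$ onto eigenvalues above $t$, and integrate over $0<t<\beta$. □

### C.2 The second-order bound

**The prior.** Put $Q=\sum_s\alpha_s\min\{\bar\mu,N_s\}$ and $\sigma^2=c_1/\bar\mu$, for a small constant $c_1$. Draw independent $a,b\sim\mathcal N(0,\sigma^2I_{d-1})$. Write $X=(X_1,X')$, and take
$$X'=aX_1+bD+g,$$
where $X_1,D,g$ are independent standard Gaussians. Regressing $D$ on $X$ gives
$$\tau=-\frac{a^\top b}{1+|b|^2}.$$
We have $\Sigma\in\mathcal C$ whenever $|a|^2+|b|^2\le1/16$. The complementary event contributes $O(e^{-cd})$ to the Bayes risk, which is negligible below.

Publish each site's columns $x_s$ and $y_s$ of $X_1$ and $D$ values as an initial message $G_0$, and include it in $G$. Given $G_0$, the remaining data matrix $X'_s$ is Gaussian with mean $x_sa^\top+y_sb^\top$, and its channel is still private.

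The likelihood factors as $\prod_s\ell_s(a,b)$. Each $\ell_s$ is a Gaussian convolution and is smooth for almost every transcript. Its logarithmic derivatives are posterior cumulants of Gaussian variables. They have all moments under the joint law, which justifies the integrations by parts below.

**The direction of perturbation.** The score $\nabla_b\log\ell_s$ is $|y_s|$ times the posterior mean of a standard Gaussian vector. By Lemma 1 and (3), its second moment is at most
$$CN_s\min\{d,\rho_sN_s\}=Cd\mu_s .$$
Scores from different sites are orthogonal. The Gaussian logarithmic Sobolev inequality therefore gives
$$I(b;G)\le I(b;G\mid a)\le\frac{\sigma^2}2\sum_s\mathbb E|\nabla_b\log\ell_s|^2\le Cc_1d .$$
Take $V$ from Lemma 4, and let $\partial_V$ denote differentiation in $a$ along $V$. For small $c_1$,
$$-\mathbb E\,\partial_V\tau=\mathbb E\frac{|V|^2}{1+|b|^2}\ge\mathbb E|V|^2-\mathbb E|b|^4\ge\frac{\sigma^2d}4 .$$
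Let $S=\partial_V\log p(a\mid G,b)$. Given $(G,b)$, the direction $V$ is independent of $a$. Integration by parts gives $\mathbb E[(\widehat\tau-\tau)S]=\mathbb E\,\partial_V\tau$. Hence
$$\mathbb E(\widehat\tau-\tau)^2\ge\frac{\sigma^4d^2}{16\,\mathbb ES^2}.\tag{9}$$
It remains to prove $\mathbb ES^2\lessapprox d(1+Q/\bar\mu^2)$.

**Three groups of sites.** Let $\mathcal S_1$ contain the sites with $N_s\le\bar\mu$ and $\rho_sN_s\le d$. Let $\mathcal S_2$ contain those with $N_s>\bar\mu$ and $\rho_sN_s<1$. Let $\mathcal S_3$ contain the rest. The definitions give
$$\sum_{\mathcal S_1}\rho_sN_s^2\le d\mu,\quad\sum_{\mathcal S_1}N_s\alpha_s\le Q,\quad\sum_{\mathcal S_2}\rho_sN_s^2\le\frac Q{\bar\mu},\quad\sum_{\mathcal S_3}N_s\le\mu+\frac Q{\bar\mu}.\tag{10}$$
Put $S'=\sum_{\mathcal S_2}\partial_V\log\ell_s$. By $|V|\le|b|$, Lemma 1, (3), and (4) with $p=4$,
$$\mathbb ES'^2\le C\sigma^2dQ/\bar\mu .$$
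Also, $\mathbb E[S(S-S')]=-\mathbb E\,\partial_V(S-S')$. Using $2SS'\le S^2+S'^2$, we obtain
$$\mathbb ES^2\le\mathbb ES'^2+2d-2\sum_{s\notin\mathcal S_2}\mathbb E\,\partial_V^2\log\ell_s.\tag{11}$$

**Local curvature.** Split the noise at each site into independent halves:
$$O_s=x_sa^\top+y_sb^\top+g'_s/\sqrt2,\qquad X_s'=O_s+g_s''/\sqrt2 .$$
Put $\zeta_s=g_s''^\top x_s/|x_s|$, a standard Gaussian vector. Let $\bar\zeta_s$, $C_s$, and $I+T_s$ be its mean, covariance, and second moment given $(G,O_s)$. These do not change if we also condition on $(a,b)$ or on the other $O_t$.

The likelihood $\ell_s$ is the average of $h_s(O_s)=\mathbb E_{g_s''}f_s(G,O_s+g_s''/\sqrt2)$ over $g_s'$. Differentiating the Gaussian density gives
$$-\partial_V^2\log h_s=2|x_s|^2V^\top(I-C_s)V .$$
The second derivative of the logarithm of a mixture is the posterior mean of the componentwise second derivatives plus a variance. Thus
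$$-\mathbb E\,\partial_V^2\log\ell_s\le2\,\mathbb E\big[|x_s|^2V^\top(I-C_s)V\big].\tag{12}$$
For $\mathcal S_3$, the bound $C_s\succeq0$ gives a total contribution of at most $C\sigma^2d(\mu+Q/\bar\mu)$.

**Decomposing the curvature.** Fix $s\in\mathcal S_1$ and condition on $G_0$. Split $T_s=T_s^{\le}+T_s^{>}$ according to whether its eigenvalues have absolute value at most one. By (3) and Lemma 1, the variable $|T_s^\le|^2+\|T_s^>\|_{S_1}$ has $L^p$ norm at most $C_p\rho_sN_s$.

Form the Doob martingales of $T_s^\le$ and $T_s^>$ in the filtration $\sigma(G_{\le t},O_s)$. Keep only their increments at times when $s$ speaks, and call the resulting sums $T_s'$ and $T_s''$. The martingale of $T_s$ starts at zero and moves only at those times, so $T_s=T_s'+T_s''$. Apply the UMD property in $S_p$ and $S_{p/(p-1)}$, with $p$ arbitrarily large. In every fixed $L^p$ norm,
$$\|T_s'\|_{\rm op}\lessapprox\min\{1,\sqrt{\rho_sN_s}\},\qquad\|T_s''\|_{S_1}\lessapprox\rho_sN_s .$$

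Put $B_s=\bar\zeta_s\bar\zeta_s^\top-T_s''$. Then
$$I-C_s=B_s-T_s',\qquad B_s\preceq(1+\|T_s'\|_{\rm op})I .$$
Its positive part $B_s^+$ is a function of $(G,O_s)$. Averaging over $G_0$, we obtain, in every fixed $L^p$ norm,
$$|x_s|^2\operatorname{Tr}B_s^+\lessapprox\rho_sN_s^2,\qquad|x_s|^2\|B_s^+\|_{\rm op}\lessapprox\alpha_s.\tag{13}$$

**The terms $T_s'$.** When $s$ speaks, the law of its message given the history and all the $O_t$ depends only on the history and $O_s$. The $T_s'$ are therefore terminal values of martingales in this common filtration. Applying (4) in $S_p$ gives
$$\mathbb E\Big|V^\top\sum_{\mathcal S_1}|x_s|^2T_s'\,V\Big|\lessapprox\sigma^2d\Big(\sum_{\mathcal S_1}N_s\alpha_s\Big)^{1/2}\le\sigma^2d\sqrt Q.\tag{14}$$

**The terms $B_s$.** Regard $O_s$ and the data and coins of site $s$ as one party's input. Regard $(a,b)$ and all other data and coins as a second party's input. Each message is a function of one input and the history. By the chain rule, conditioning on it cannot increase the mutual information between the inputs. Hence
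$$I(O_s;b\mid G)\le I(O_s;a,b\mid G_0)\le\mathbb E|x_sa^\top+y_sb^\top|^2\le2N_s\sigma^2d .$$
Apply Lemma 4 to $|x_s|^2B_s^+$, set to zero when its operator norm exceeds $d^\delta\alpha_s$. By the moment bounds (13), the discarded part is negligible. Using (10) and $\alpha_s\le\rho_sN_s^2$,
$$\sum_{\mathcal S_1}\mathbb E\big[|x_s|^2V^\top B_s^+V\big]\lessapprox\sigma^2d\mu+\sigma^4dQ.\tag{15}$$

Combining (11), (12), (14), and (15) gives $\mathbb ES^2\lessapprox d(1+Q/\bar\mu^2)$. Equation (9) proves the first bound in Theorem 3.

### C.3 The first-order bound

Take $H=I$, unit residual variance for $D$, and $\theta=te_1$ with $|t|\le1/4$. Publish all covariates. The score at site $s$ is $|x_s|$ times a standard Gaussian. By Lemma 1, (3), and orthogonality, the transcript has Fisher information at most
$$C\sum_sN_s\min\{1,\rho_sN_s\}=C\alpha .$$
The scalar van Trees inequality gives risk at least $c/(1+\alpha)$, even with $H$ public. □

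## D Upper bounds

Let $\Lambda$ denote a factor $C(\log d)^C$ that may change between occurrences. "With high probability" means with failure probability at most $d^{-C'}$, for a constant $C'$ as large as required. All final estimates are truncated to $[-2,2]$, so such failures are negligible.

### D.1 Releases from large sites

**Lemma 5 (Stable release).** *Let $T$ be a semialgebraic statistic, and let $L,h_0$ be public. Suppose that, with high probability, $|T(Z)|\le Lh_0$ and*
$$|T(Z)-T(Z_{-R})|\le L|R|$$
*for every set $R$ of at most $h_0$ deleted rows. Then a $\rho$-zCDP release equals $T(Z)+\mathcal N(0,2L^2/\rho)$ with high probability.*

*Proof.* On datasets satisfying these inequalities, $T$ is $2L$-Lipschitz in Hamming distance. For distances at most $h_0$, delete the differing rows. For larger distances, use the bound on $|T|$. Extend $T$ by $\inf_{z'}\{T(z')+2L\,\mathrm{dist}(z,z')\}$, where $z'$ ranges over these datasets. The extension is semialgebraic, hence measurable, and has sensitivity at most $2L$. Apply the Gaussian mechanism. □

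**Lemma 6 (Deleting rows from least squares).** *Let $\widetilde\theta$ be least squares on $n\ge d^{1+\varepsilon/2}$ records, and fix vectors $v_R$. For an absolute constant $c_0>0$, with high probability,*
$$|v_R^\top(\widetilde\theta-\widetilde\theta_{-R})|\le\Lambda|v_R||R|/n\qquad\text{for all }|R|\le c_0n .$$

*Proof.* Let $M$ and $M_R$ be the Gram matrices before and after deletion. Gaussian singular-value bounds and a union bound give $M_R\succeq nI/16$ for all such $R$, except with probability $e^{-cn}$.

Given the covariates, $\widetilde\theta-\widetilde\theta_{-R}$ is centered Gaussian. Its covariance is at most
$$2(M_R^{-1}-M^{-1})\preceq2M_R^{-1}X_R^\top X_RM_R^{-1},$$
by the Woodbury identity. The deleted rows $X_R$ are independent of $M_R$. When $M_R\succeq nI/16$, the variance along $v_R$ is therefore at most $C|v_R|^2n^{-2}$ times a $\chi^2_{|R|}$ variable. The claimed inequality fails with probability at most $d^{-C''|R|}$, for any prescribed $C''$. Sum over $R$. □

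Each site with $N_s\ge d^{1+\varepsilon}$ can now release $w^\top\widetilde\theta$ using $L=\Lambda/N_s$ and $h_0=c_0N_s$. This statistic is unbiased, with variance at most $C/N_s$. Weights proportional to $\alpha_s$ give
$$R_N\le\min\Big\{4,\ \Lambda\Big/\sum_{s:N_s\ge d^{1+\varepsilon}}\alpha_s\Big\}.\tag{16}$$

### D.2 The collaborative estimator

Assume $\mu\ge d^{1+\varepsilon}$. Divide the records into $J=O(\log d)$ batches. A site with $N_s\ge J$ gives $\lfloor N_s/J\rfloor$ records to each batch. Every other active site gives one record to one batch, chosen greedily to balance the sums of $\rho_s$ over these sites. Each batch has scalar information at least $\alpha/(4J^3)-1$ and vector information at least $\mu/(4J^3)-1$. Every record enters at most one release, so the transcript satisfies all privacy constraints.

**Gradient stage.** Starting from $z_0=0$, iterate $z_{t+1}=z_t-\widehat g_t/2$, with a fresh batch at each step. The record-level gradient is $X(X^\top z_t-D)$ when estimating $\theta$, and $XX^\top z_t-w$ when estimating $H^{-1}w$. Each site clips these vectors at radius $\Lambda\sqrt d(1+|z_t|)$ and releases their mean with the Gaussian mechanism. The coordinator forms $\widehat g_t$ with weights proportional to vector information in the batch.

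Clipping is inactive with high probability, so we analyze the unclipped process. Its error satisfies
$$e_{t+1}=(I-H/2)e_t-\xi_t/2,\qquad\|I-H/2\|_{\rm op}\le3/4 .$$
Given the past, $\xi_t$ is centered, with covariance at most $\Lambda(1+|e_t|^2)I/\mu$. Each record has weight at most $\Lambda/\mu$. Coordinatewise Bernstein bounds therefore give $|\xi_t|\le\Lambda(1+|e_t|)\sqrt{d/\mu}$ with high probability.

Since $d/\mu\le d^{-\varepsilon}$, induction bounds $\mathbb E|e_t|^2$ by a constant, and does the same for $|e_t|$ with high probability. After $C\log d$ steps, summing the geometric series gives
$$\mathbb E\,e_te_t^\top\preceq\Lambda I/\mu,\qquad |e_t|\le\Lambda\sqrt{d/\mu}\ \text{ with high probability}.\tag{17}$$
The two runs are independent. The remainder (2) consequently satisfies $\mathbb E\Delta^2\le\Lambda d/\mu^2$.

**Scalar stage.** In a fresh batch, clip $(\widehat u^\top X)(D-X^\top\widehat\theta)$ at $\Lambda(1+|\widehat u|)(1+|\widehat\theta|)$. Release site means with the Gaussian mechanism, weight them by scalar information, and add $w^\top\widehat\theta$. Without clipping, the conditional mean is $\tau-\Delta$ and the expected conditional variance is at most $\Lambda/\alpha$. The risk is thus at most $\Lambda(1/\alpha+d/\mu^2)$.

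If $H$ is public, this stage alone can use all records, with $\widehat u=H^{-1}w$ and $\widehat\theta=0$. It then has risk at most $\Lambda/\alpha$ for every allocation.

### D.3 Correction by large sites

A site with $N_s\ge d^{1+\varepsilon}$ uses two further batches of $n=\lfloor N_s/J\rfloor$ records. On the first it computes $\widehat r=w-\widehat H\widehat u$, where $\widehat H$ is the sample second moment. On the second it computes least squares $\widetilde\theta$. Put
$$\widehat\Delta_s=\widehat r^\top(\widetilde\theta-\widehat\theta),\qquad \eta=\sqrt{d/\min\{\mu,n\}},\qquad h_0=\eta n\le c_0n .$$
Condition on $(\widehat\theta,\widehat u)$ satisfying the norm bounds in (17). The two factors of $\widehat\Delta_s$ are independent. They have covariances at most $CI/n$ and means of norm at most $\Lambda\eta$. Thus $\widehat\Delta_s$ is unbiased for $\Delta$, with variance at most $\Lambda\eta^2/n$.

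The centered vectors $(X_iX_i^\top-H)\widehat u$ have sub-exponential marginals. By Bernstein's inequality, a net, and a union bound, the following hold with high probability: their full sum has norm at most $\Lambda\sqrt{nd}$, and their sum over every set $R$ has norm at most $\Lambda(d+|R|)$. Hence $|\widehat r_{-R}|\le\Lambda\eta$ for all $|R|\le h_0$. Also, $|\widetilde\theta-\widehat\theta|\le\Lambda\eta$ with high probability, so $|\widehat\Delta_s|\le\Lambda\eta^2$.

Deleting $R$ changes $\widehat\Delta_s$ by
$$(\widehat r-\widehat r_{-R})^\top(\widetilde\theta-\widehat\theta)+\widehat r_{-R}^\top(\widetilde\theta-\widetilde\theta_{-R}).$$
Given the second batch, the first term is the change in an average whose summands are all at most $\Lambda\eta$ in magnitude with high probability. Given the first batch, Lemma 6 applies to the second term. Both terms are at most $\Lambda\eta|R|/n$, simultaneously for all $|R|\le h_0$.

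Lemma 5 applies with $L=\Lambda\eta/n$. Including privacy noise, the variance is at most
$$\frac{\Lambda\eta^2}{\alpha_s}\le\frac{\Lambda d}{\alpha_s\min\{\mu,N_s\}}.$$
Combine these releases with weights proportional to $\alpha_s\min\{\mu,N_s\}$. Add the result to the estimator of Appendix D.2 if the sum of these unnormalized weights exceeds $\mu^2$. This proves
$$R_N\le\Lambda\Big[\frac1\alpha+\frac d{\mu^2+\sum_{s:N_s\ge d^{1+\varepsilon}}\alpha_s\min\{\mu,N_s\}}\Big]\qquad\text{if }\mu\ge d^{1+\varepsilon}.\tag{18}$$

## E Theorem 1 and the design consequences

**Upper bound.** Replacing $N$ by $d^{-\varepsilon}N$ divides each $\alpha_s$ and $\mu_s$ by at least $d^\varepsilon$. Use (16) if $\mu(d^{-\varepsilon}N)<d$, and (18) otherwise. The factor $d^\varepsilon$ absorbs $\Lambda$.

**Lower bound.** Use primes for quantities evaluated at $N'=d^\varepsilon N$, and put $\alpha'_{\rm L}=\sum_{s:N_s'\ge d}\alpha_s'$. A site with $N_s'<d$ satisfies
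$$\alpha_sN_s=\rho_sN_s^2\min\{N_s,1/\rho_s\}\le\gamma d\mu_s .$$
These sites contribute at most $\gamma d\mu$ to the denominator in Theorem 3. There are three cases.

- If $\mu'\ge d$, then $\bar\mu\le\mu'$ and $\gamma d\mu\le\gamma\mu'^2$. Also, $1/\alpha'\le2/(1+\alpha)$. Theorem 3 gives the claim.
- If $\mu'<d\le\alpha'_{\rm L}$, the denominator in Theorem 3 is at most $3\gamma d\alpha'_{\rm L}$, which again gives the claim.
- If $\mu'<d$ and $\alpha'_{\rm L}<d$, then $m_0\le d\mu\le d^{2-\varepsilon}$. Every site with $N_s'\ge d$ has $\alpha_s'=\rho_sN_s'^2$, so $m_1=d^{-2\varepsilon}\alpha'_{\rm L}$. Theorem 2 gives $R_N\ge c\Phi(N')$.

If $\mu\ge\gamma d$, then $\gamma d\mu\le\mu^2$, so the factor $\gamma$ is unnecessary. □

**Corollaries 1 and 2.** In Corollary 1, $\alpha\asymp d^x$ and $\mu\asymp d^{x+y'-1}$, and the large-site sum in the second branch of (1) is $O(\mu^2)$. Apply Theorem 2 below the threshold and Theorem 1 above it, with $\varepsilon$ arbitrarily small.

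In Corollary 2, a clinic supplies one unit of $\alpha$ per unit cost, and the hospital supplies at most $d^{-1/2}$. The public-moment criterion therefore selects only clinics. That allocation has $\alpha=d^{5/2}$ and $\mu=d^{3/2}$. The hospital-only allocation has $N_s=\alpha=d^2$. The equal split has $\alpha\asymp d^{5/2}$, $\mu\asymp d^{3/2}$, and a large-site sum of order $d^{7/2}$. In all three cases $\gamma=1$, and Theorem 1 gives the stated exponents. □

**Proposition 1.** The coordinatewise maximum is at least as good as each feasible allocation in all three objectives. For a competitor with $\mu\ge d$, its criterion is therefore no larger.

For a competitor with $\mu<d$, let $\alpha_{\rm L}$ be the competitor's total scalar information at sites with $N_s\ge d$. If the maximum also has $\mu<d$, then $\mu^\star<d$, and the third objective shows that its criterion is no larger. Otherwise its criterion is at most
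$$\frac1{\max\{d,\alpha_{\rm L}\}}+\frac1{d+\alpha_{\rm L}}\le\frac3{1+\alpha_{\rm L}}.\qquad\square$$
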